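# Kernel PCA in Input Sparsity Time for Every Rotation-Invariant Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

Near-optimal principal components of a sparse matrix $A$ can be computed in about the time needed to read its $\operatorname{nnz}(A)$ nonzero entries. For kernel PCA, the known algorithms either multiply this time by the target rank, or depend on the degree of the kernel, the radius of the data, or the spectrum of the kernel matrix. We remove all of these dependencies for every continuous positive definite kernel that is invariant under orthogonal transformations. For $n$ points in $\mathbb R^d$, we compute a $(1+\varepsilon)$-approximate rank-$k$ kernel PCA in time $O(\operatorname{nnz}(A))+(n+d)\operatorname{poly}(k/\varepsilon)$, using the kernel only as a black box. For radial kernels the time is $O(\operatorname{nnz}(A))+n\operatorname{poly}(k/\varepsilon)$, which answers a question of Musco and Woodruff. The main tool is a stability theorem for Nyström features that holds with the same constant for all kernels in the class.

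## 1. Introduction

Data such as text or genetic markers is often given by long, sparse vectors. For linear methods, sketching takes full advantage of this. Clarkson and Woodruff [5] showed that a near-optimal rank-$k$ approximation of an $n\times d$ matrix $A$ can be found in time $O(\operatorname{nnz}(A))+(n+d)\operatorname{poly}(k/\varepsilon)$. A bound of this form is known as *input sparsity time*.

It is natural to ask whether a nonlinear kernel has to cost more. The standard general-purpose tool is the *Nyström method*, which projects the feature vectors onto the span of a few *landmarks*. At least $k$ landmarks are needed, and each is compared with every data point. This takes time of order $k\operatorname{nnz}(A)$.

Musco and Woodruff [14] studied whether the factor $k$ can be avoided. They showed that approximating the kernel matrix itself, with relative error in the Frobenius norm, is as hard as multiplying $A$ by a dense $d\times k$ matrix. For kernel PCA with a radial kernel, in contrast, they obtained the running time

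$$
O(\operatorname{nnz}(A))+\tilde O\Big(n^{\omega+1.5}\big(k/(\sigma_{k+1}\varepsilon^2)\big)^{\omega-1.5}\Big).\tag{1}
$$

Here $\sigma_{k+1}$ is the $(k+1)$-st eigenvalue of the kernel matrix and $\omega$ is the exponent of matrix multiplication. They left open whether $O(\operatorname{nnz}(A))+n\operatorname{poly}(k/\varepsilon)$ is possible, and in particular whether the dependence on $\sigma_{k+1}$ can be removed.

The obstacle is that a sketch gives inner products only approximately, while the optimal PCA error can be arbitrarily small. No fixed entrywise accuracy suffices. We show that the sketching error can instead be charged, point by point, to the error that the Nyström method makes anyway.

**Contribution.** We prove that, for a rotation-invariant kernel, moving a point along its sphere by a fraction $\delta$ of its distance to the linear span of the landmarks changes its Nyström features by $O(\delta)$ times its Nyström residual (Theorem 3). The constant is absolute. This yields a $(1+\varepsilon)$-approximate kernel PCA in time

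$$
O(\operatorname{nnz}(A))+(n+\nu)\operatorname{poly}(k/\varepsilon),
$$

where $\nu\le d$ is the largest number of nonzero entries in a row (Theorem 6). The bound hides no logarithms and no property of the kernel. For radial kernels, the term with $\nu$ is absent, which settles the question of [14]. We also obtain spectral approximations of the kernel matrix (Corollary 1).

## 2. Related work

Fast methods for kernel matrices fall roughly into two categories. The first *samples* columns of the kernel matrix. The second *sketches* an explicit expansion of the kernel.

In the first category, adaptive sampling [7], randomly pivoted Cholesky factorization [4] and recursive leverage score sampling [13] apply to any kernel and need no assumption on the spectrum. They evaluate the sampled columns exactly. With [13], for instance, kernel PCA spends $\tilde O(\operatorname{nnz}(A)k/\varepsilon)$ time on these evaluations.

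In the second category, Avron et al. [3] solve kernel PCA for the polynomial kernel of degree $q$ in time $O(q\operatorname{nnz}(A))$, plus a term exponential in $q$. Ahle et al. [1] make the second term polynomial in $q$. They also treat the Gaussian kernel, at the price of factors polynomial in the radius of the data and polylogarithmic in the inverse regularization. Song et al. [19] and Woodruff and Zandieh [20] remove $q$ from the leading term for dense data, where that term becomes $\tilde O(nd)$. Their remaining terms still grow with the degree or the radius. Han et al. [10] give random features for a large family of rotation-invariant kernels, with bounds that depend on an expansion of the kernel. The bound (1) rests on random Fourier features [16, 2]; see [12] for recent work on evaluating such features quickly.

The closest result to ours is (1). Technically, our algorithm belongs to the first category. It selects landmarks with the leave-one-out argument of Cohen et al. [6] and the adaptive sampling of Deshpande et al. [7], and it uses sketched regression [18, 5]. The new ingredient is the stability theorem, which allows these steps to run without evaluating full columns of the kernel matrix.

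Three further ideas have earlier sources. Subtracting a mirror image, so that a feature vanishes on the mirror, is the method of images, which Reininghaus et al. [17] use to build a stable kernel for persistence diagrams. Averaging over a subgroup of rotations gives regularity that is uniform over representations, as in the work of Lafforgue [11]. Finally, inequalities for sparse exponential sums, which we need in Appendix A, were applied to kernel approximation by Erdélyi et al. [8].

## 3. Background

We first fix notation and recall two standard tools. Throughout, $C$ and $c$ denote positive absolute constants whose values may change.

**Kernels.** Let $\kappa$ be a continuous positive definite kernel on $\mathbb R^d$, with feature map $\varphi\colon\mathbb R^d\to\mathcal H$ into a real Hilbert space. Singular kernel matrices are allowed. We call $\kappa$ *rotation-invariant* if $\kappa(Ox,Oy)=\kappa(x,y)$ for every orthogonal matrix $O$. Equivalently, $\kappa(x,y)$ is a function of $\|x\|^2$, $\|y\|^2$ and $\langle x,y\rangle$. We call $\kappa$ *radial* if it is a function of $\|x-y\|$.

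Gaussian, Laplace and Matérn kernels of the Euclidean distance are radial. Polynomial kernels, the kernel $e^{\langle x,y\rangle}$, and the neural tangent kernels of fully connected ReLU networks are rotation-invariant. From now on, $\kappa$ is rotation-invariant.

**Kernel PCA.** Let $x_1,\dots,x_n$ be the rows of $A$. Write $\varphi_a=\varphi(x_a)$, and let $\Phi\colon\mathbb R^n\to\mathcal H$ have columns $\varphi_a$. The kernel matrix $K=\Phi^*\Phi$ has eigenvalues $\sigma_1\ge\sigma_2\ge\cdots$, and we set $\tau_k=\sum_{i>k}\sigma_i$. As in [14], a *$(1+\varepsilon)$-approximate kernel PCA* is a matrix $Z\in\mathbb R^{n\times k}$ with orthonormal columns such that

$$
\|\Phi(I-ZZ^\top)\|_F^2\le(1+\varepsilon)\,\tau_k.\tag{2}
$$

**Model of computation.** We use exact real arithmetic, as in [14]. The singular value decomposition of an $r\times n$ matrix costs $O(nr^2)$. A value of $\kappa$ costs unit time once the two norms and the inner product are known. After discarding unused coordinates, we may assume $d\le\operatorname{nnz}(A)$.

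**Nyström approximation.** For a finite set $T\subset\mathbb R^d$, let $\mathcal H_T$ be the span of $\varphi(T)$ and let $P_T$ be the orthogonal projection onto it. The *residual* of a point is

$$
\rho_T(x)=\|\varphi(x)-P_T\varphi(x)\|.
$$

Let $K_T$ be the kernel matrix of $T$. The map $f\mapsto (K_T^{+})^{1/2}(\langle f,\varphi(z)\rangle)_{z\in T}$ is an isometry from $\mathcal H_T$ into $\mathbb R^{|T|}$, and we call its values *coordinates*. The coordinates of $P_T\varphi(x)$ and the residual $\rho_T(x)$ can be computed from $K_T$, $\kappa(x,x)$ and the values $\kappa(x,z)$ for $z\in T$.

Randomly pivoted Cholesky factorization starts with $T=\emptyset$. It repeatedly adds a data point, drawn with probability proportional to its squared residual, and stops early if all residuals vanish. Its first $r$ steps use the diagonal of $K$, at most $r$ columns, and $O(nr^2)$ further operations.

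**Theorem 1** (Chen et al. [4]). *After at least $2k+k^2$ steps, $\mathbb E\sum_a\rho_T(x_a)^2\le2\tau_k$.*

**CountSketch.** A CountSketch $S\in\mathbb R^{m\times d}$ has independent columns, each with a single random sign in a uniformly random row. All vectors $Sx_a$ can be formed in time $O(\operatorname{nnz}(A)+nm)$. Expanding the square gives

$$
\mathbb E\big(\langle Sx,Sy\rangle-\langle x,y\rangle\big)^2\le\frac2m\|x\|^2\|y\|^2.\tag{3}
$$

We call a linear map $S$ a *$\delta$-isometry* on a subspace $V$ if $|\,\|Sv\|^2-\|v\|^2|\le\delta\|v\|^2$ for all $v\in V$. Summing (3) over pairs from an orthonormal basis of $V$ and applying Markov's inequality, we get

$$
\Pr[S\text{ is not a }\delta\text{-isometry on }V]\le\frac{2(\dim V)^2}{m\delta^2}.\tag{4}
$$

## 4. The Nyström profile

To motivate the construction, consider a point $x$ and the linear span $V\subset\mathbb R^d$ of the landmarks. Sketched regression locates the projection of $x$ onto $V$, with an error that is a small multiple of $\operatorname{dist}(x,V)$. We would like the resulting error in feature space to be a small multiple of $\rho_T(x)$.

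A Lipschitz bound for $\varphi$ cannot provide this in general. For the Laplace kernel, $\varphi$ is not Lipschitz at all. Instead, we use symmetries that fix the landmarks. In this section, we

1. define the Nyström profile and relate the residual to mirror images,
2. prove that the profile is stable, and
3. approximate all profiles in input sparsity time.

**Definition 1.** The *Nyström profile* of $x$ with respect to $T$ is
$$
\Psi_T(x)=\big(P_T\varphi(x),\ \rho_T(x)\big)\in\mathcal H_T\oplus\mathbb R.
$$

Let $V=\operatorname{span}T$, and write $x=v+w$ with $v\in V$, $w\perp V$ and $h=\|w\|$. The values $\kappa(x,x)$ and $\kappa(x,z)$, $z\in T$, depend on $x$ only through $v$ and $h$. Hence so does $\Psi_T(x)$.

In particular, let $\bar x$ be the mirror image of $x$ in a hyperplane containing $V$. Then $\varphi(x)$ and $\varphi(\bar x)$ have the same projection and the same residual, and therefore

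$$
\|\varphi(x)-\varphi(\bar x)\|\le2\rho_T(x).\tag{5}
$$

So the residual of a single point controls the variation of the feature map on a whole sphere.

**Lemma 2.** *Suppose that $V$ has codimension at least $2$ and that $h=\operatorname{dist}(x,V)>0$. If $\|y\|=\|y'\|=\|x\|$, then*
$$
\|\varphi(y)-\varphi(y')\|\le2\Big(1+\frac{\|y-y'\|}{h}\Big)\rho_T(x).
$$
*If $\kappa$ is radial, this holds for all $y,y'\in\mathbb R^d$.*

*Proof.* The mirror images of $x$ are the points $v+w'$ with $w'\perp V$ and $\|w'\|=h$. Their distances from $x$ fill the interval $[0,2h]$. On the sphere of radius $\|x\|$, the quantity $\|\varphi(y)-\varphi(y')\|$ depends only on $\|y-y'\|$. By (5), it is at most $2\rho_T(x)$ whenever $\|y-y'\|\le2h$.

In general, a shortest arc from $y$ to $y'$ has length at most $2\|y-y'\|$. Cut it into $\lceil\|y-y'\|/h\rceil$ equal pieces and apply the triangle inequality. For a radial kernel, use the line segment instead of the arc. ∎

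Lemma 2 does not give a small bound when $y$ and $y'$ are close. The next theorem shows that the profile behaves better than the feature map.

**Theorem 3.** *Suppose that $V=\operatorname{span}T$ has codimension at least $9$. If $x\notin V$ and $\|\tilde x\|=\|x\|$, then*
$$
\|\Psi_T(x)-\Psi_T(\tilde x)\|\le C\,\frac{\|x-\tilde x\|}{\operatorname{dist}(x,V)}\,\rho_T(x).\tag{6}
$$

*Proof.* Let $v,\tilde v$ be the projections of $x,\tilde x$ onto $V$, and let $h,\tilde h$ be their distances to $V$. Write $P=P_T$, $\rho=\rho_T(x)$, $\tilde\rho=\rho_T(\tilde x)$ and $\delta=\|x-\tilde x\|/h$.

The left-hand side of (6) is at most $\|\varphi(x)-\varphi(\tilde x)\|$, which is at most $2(1+\delta)\rho$ by Lemma 2. We may therefore assume $\delta\le1/2$ and $\rho>0$.

We replace both points by random mirror images. Fix a $9$-dimensional subspace of $V^\perp$, and let $u,\tilde u$ be independent and uniform on its unit sphere. Put

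$$
X=\varphi(v+hu),\qquad \tilde X=\varphi(\tilde v+\tilde h\tilde u),\qquad \mu=\mathbb EX,\qquad\tilde\mu=\mathbb E\tilde X.
$$

Write $\operatorname{Var}X=\mathbb E\|X-\mu\|^2$. Since $v+hu$ has the same profile as $x$,

$$
P\varphi(x)=P\mu,\qquad \rho^2=\mathbb E\|X-P\mu\|^2=\operatorname{Var}X+\|\mu-P\mu\|^2.\tag{7}
$$

The same identities hold for $\tilde x$. It remains to compare the two means and the two variances.

The variable $\xi=(1-\langle u,\tilde u\rangle)/2$ has density $b(t)=140\,t^3(1-t)^3$ on $[0,1]$. Extended by zero, $b$ is twice continuously differentiable on $\mathbb R$. We have

$$
\frac{\|(v+hu)-(\tilde v+\tilde h\tilde u)\|^2}{4h^2}=\alpha_0+e^{\beta_0}\xi,
$$

where

$$
\alpha_0=\frac{\|v-\tilde v\|^2+(h-\tilde h)^2}{4h^2}\le\frac{\delta^2}4,\qquad e^{\beta_0}=\frac{\tilde h}{h}\in[1-\delta,1+\delta].
$$

In particular, $|\beta_0|\le2\delta$.

For $t\in[0,4]$, let $\psi(t)=\|\varphi(y)-\varphi(y')\|^2$, where $y,y'$ are points of norm $\|x\|$ at distance $2h\sqrt t$. If no such points exist, let $\psi(t)=0$. Lemma 2 gives $0\le\psi\le100\rho^2$. For $0\le\alpha\le1/16$ and $1/4\le e^\beta\le9/4$, define

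$$
G(\alpha,\beta)=\mathbb E\,\psi(\alpha+e^\beta\xi)=\int_0^4\psi(t)\,e^{-\beta}\,b\big(e^{-\beta}(t-\alpha)\big)\,dt.
$$

Derivatives in $\alpha$ and $\beta$ do not fall on $\psi$. Hence all first and second partial derivatives of $G$ are bounded by $C\rho^2$.

A variance is half the expected squared distance between two independent copies. Thus $\operatorname{Var}X=\frac12G(0,0)$ and $\operatorname{Var}\tilde X=\frac12G(0,2\beta_0)$, and so

$$
|\operatorname{Var}X-\operatorname{Var}\tilde X|\le C\delta\rho^2.\tag{8}
$$

By independence, $G(\alpha_0,\beta_0)=\mathbb E\|X-\tilde X\|^2=\|\mu-\tilde\mu\|^2+\operatorname{Var}X+\operatorname{Var}\tilde X$. It follows that

$$
\|\mu-\tilde\mu\|^2=\big[G(\alpha_0,\beta_0)-G(0,\beta_0)\big]+\big[G(0,\beta_0)-\tfrac12G(0,0)-\tfrac12G(0,2\beta_0)\big].
$$

The first bracket is at most $C\alpha_0\rho^2$. The second is a second difference, and is at most $C\beta_0^2\rho^2$. Hence

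$$
\|\mu-\tilde\mu\|\le C\delta\rho.\tag{9}
$$

Now (7) and (9) give $\|P\varphi(x)-P\varphi(\tilde x)\|\le C\delta\rho$. Since $\|\mu-P\mu\|\le\rho$, the relations (7)–(9) also give $|\rho^2-\tilde\rho^2|\le C\delta\rho^2$. Dividing by $\rho+\tilde\rho\ge\rho$, we obtain $|\rho-\tilde\rho|\le C\delta\rho$. ∎

One may ask whether Theorem 3 can be strengthened. For the linear kernel, $\Psi_T(x)=(v,h)$ and $\rho_T(x)=h$, so (6) is sharp up to the constant. The condition $\|\tilde x\|=\|x\|$ cannot be dropped. Indeed, for $\kappa(x,y)=\|x\|\|y\|$ and any nonzero landmark, all residuals vanish while the profile varies with $\|x\|$. Fortunately, all norms can be computed exactly in time $O(\operatorname{nnz}(A)+n)$.

We now turn stability into an algorithm. The weights in the following statement serve only the analysis and are not part of the input.

**Theorem 4.** *Given a set $T$ of at most $r$ data points, $r\ge1$, and $\eta\in(0,1/2]$, one can compute $y_a\in\mathbb R^r$ and $t_a\ge0$ for $a=1,\dots,n$ in time*
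$$
O(\operatorname{nnz}(A))+(n+\nu)\operatorname{poly}(r/\eta),
$$
*with the following guarantee. For any fixed weights $g_a\ge0$, with probability at least $0.999$ there is an $\eta$-isometry $J\colon\mathcal H_T\to\mathbb R^r$ such that*
$$
\sum_a g_a\Big(\|y_a-JP_T\varphi_a\|^2+\big(t_a-\rho_T(x_a)\big)^2\Big)\le\eta^2\sum_a g_a\,\rho_T(x_a)^2.\tag{10}
$$
*If $\kappa$ is radial, the term with $\nu$ can be omitted.*

*Proof.* Let $e_a^2$ denote the bracket on the left of (10). By Markov's inequality, it suffices to find an event $\mathcal E$ on which $J$ is defined, with

$$
\Pr[\mathcal E]\ge1-\tfrac1{2000},\qquad \mathbb E[\mathbf 1_{\mathcal E}\,e_a^2]\le\tfrac1{2000}\,\eta^2\rho_T(x_a)^2\quad\text{for all }a.\tag{11}
$$

If $d<r+9$, we compute all profiles exactly in time $O(nr^2)$. Otherwise, draw a CountSketch $S$ with $m=\lceil C(r^2+r/\eta^2)\rceil$ rows. Let $\mathcal E$ be the event that $S$ is a $\frac12$-isometry on $V=\operatorname{span}T$. By (4), it has the required probability. Let $J$ be the coordinate isometry.

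Consider a data point $x=v+w$, with $v\in V$ and $w=hu$ for a unit vector $u\perp V$ and $h\ge0$. Define

$$
\hat v\in\operatorname*{argmin}_{z\in V}\|S(x-z)\|,\qquad \hat h=\|S(x-\hat v)\|,\qquad \hat x=\hat v+\hat hu.
$$

Restore the norm by setting $\tilde x=\|x\|\,\hat x/\|\hat x\|$, or $\tilde x=\|x\|u$ if $\hat x=0$. The output for $x$ is $\Psi_T(\tilde x)$, in coordinates.

To compute this output we do not need $u$. Least squares in $\mathbb R^m$ gives $\hat h$, and it gives $\hat v$ as a linear combination of the landmarks. The Euclidean Gram matrix of $T$ then yields $\|\hat x\|^2=\|\hat v\|^2+\hat h^2$ and $\langle\tilde x,z\rangle$ for all $z\in T$. Together with $\|x\|$, these numbers determine all kernel values in the profile. The Gram matrix costs $O(r^2\nu)$, so the total time is

$$
O(\operatorname{nnz}(A)+nrm+r^2\nu).\tag{12}
$$

For the error, assume $\mathcal E$. If $h=0$, then $\tilde x=x$ and the error vanishes. Otherwise, let the columns of $Q$ be an orthonormal basis of $V$. The normal equations give

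$$
\hat v-v=Q(Q^\top S^\top SQ)^{-1}Q^\top S^\top Sw,
$$

so $\|\hat v-v\|\le2\|Q^\top S^\top Sw\|$. Since $Q^\top w=0$, (3) implies $\mathbb E[\mathbf 1_{\mathcal E}\|\hat v-v\|^2]\le8rh^2/m$. Moreover,

$$
|\hat h-h|\le\frac{|\,\|Sw\|^2-h^2|}{h}+\sqrt{3/2}\,\|\hat v-v\|.
$$

Using (3) again, we get $\mathbb E[\mathbf 1_{\mathcal E}\|\hat x-x\|^2]\le36rh^2/m$.

The point $\tilde x$ is a nearest point to $\hat x$ on a sphere that contains $x$. Hence $\|\tilde x-x\|\le2\|\hat x-x\|$. Theorem 3 now yields

$$
\mathbb E\big[\mathbf 1_{\mathcal E}\|\Psi_T(\tilde x)-\Psi_T(x)\|^2\big]\le \frac{Cr}{m}\,\rho_T(x)^2,
$$

which proves (11).

The parameter $\nu$ enters only through the exact Gram matrix of the landmarks. Appendix B shows how to do without this matrix when $\kappa$ is radial. ∎

## 5. Kernel PCA

It remains to find good landmarks. Each use of Theorem 4 reads all of $A$, so we can afford only a constant number of them. We describe the algorithm in Sec. 5.1, analyze it in Sec. 5.2, and compare it with earlier bounds in Sec. 5.3.

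### 5.1. The algorithm

The parameters are an integer $k\ge1$ and an accuracy $\gamma\in(0,1/2]$. Let $N=4000k^3$. Each step uses fresh randomness.

1. **Subsample.** Put each index into a set $U$ independently with probability $p=k^{-2}$. Abort if these rows contain more than $1000p\operatorname{nnz}(A)$ nonzero entries. Run $3k^2$ steps of randomly pivoted Cholesky factorization on them, with exact kernel values. Call the resulting landmarks $T_0$.
2. **Add outliers.** Apply Theorem 4 to $T_0$ with $\eta^2=1/(16N)$. Obtain $T_1$ by adding the $4N$ points with the largest values $t_a$, or all points if $n<4N$.
3. **Sample.** Apply Theorem 4 to $T_1$ with $\eta^2=c\gamma/k^3$. Obtain $T_2$ by adding $M=\lceil Ck^4/\gamma\rceil$ points, drawn independently with probabilities $p_a\propto t_a^2$. If all $t_a$ vanish, add nothing.
4. **Project.** Apply Theorem 4 to $T_2$ with $\eta=\gamma$. Return the matrix $Y$ with columns $y_a$.

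In Step 1, one column of the subsampled kernel matrix costs $O(p\operatorname{nnz}(A)+n)$. This step therefore takes time $O(\operatorname{nnz}(A)+nk^4)$. All landmark sets have size $O(k^4/\gamma)$. Hence the total time is $O(\operatorname{nnz}(A))+(n+\nu)\operatorname{poly}(k/\gamma)$, without the term in $\nu$ if $\kappa$ is radial.

### 5.2. Analysis

**Lemma 5.** *Fix $\Lambda>0$ with $\Lambda\ge\tau_k$. With probability at least $0.99$, the algorithm does not abort, and there are an operator $F\colon\mathbb R^n\to\mathcal H_{T_2}$ of rank at most $k$ and a $\gamma$-isometry $J$ on $\mathcal H_{T_2}$ such that*
$$
\|\Phi-F\|_F^2\le\tau_k+\gamma\Lambda,\qquad \|Y-JP_{T_2}\Phi\|_F\le\gamma\|\Phi-F\|_F.\tag{13}
$$

*Proof.* We exclude seven events, each of probability at most $0.001$. The first is the abort, which is bounded by Markov's inequality. We analyze Step 1 as if it were always completed.

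*Step 1.* Passing to a principal submatrix does not increase $\tau_k$. By Theorem 1, outside a second event,

$$
\sum_{a\in U}\rho_{T_0}(x_a)^2\le2000\Lambda.\tag{14}
$$

We transfer this bound to all points by the leave-one-out argument of [6]. Let $\lambda=\Lambda/k$, and define

$$
\Sigma_U=\sum_{a\in U}\varphi_a\varphi_a^*,\qquad \ell_a=\big\langle\varphi_a,(\Sigma_{U\setminus\{a\}}+\lambda I)^{-1}\varphi_a\big\rangle.
$$

The Sherman–Morrison formula gives

$$
\sum_{a\in U}\frac{\ell_a}{1+\ell_a}=\operatorname{tr}\Sigma_U(\Sigma_U+\lambda I)^{-1}\le k+\frac{\tau_k}{\lambda}\le2k.
$$

Since $\ell_a$ is independent of the event $a\in U$, we get $\mathbb E\sum_{a=1}^n\min(\ell_a,1)\le4k/p=4k^3$. Outside a third event, $\sum_a\min(\ell_a,1)\le N$.

Put $L=2001\Lambda$. By (14), every unit vector $f\perp\mathcal H_{T_0}$ satisfies $\langle f,(\Sigma_{U\setminus\{a\}}+\lambda I)f\rangle\le L$. The Cauchy–Schwarz inequality gives $\langle f,\varphi_a\rangle^2\le L\ell_a$. Hence $\rho_{T_0}(x_a)^2\le L\ell_a$, and

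$$
\sum_{a=1}^n\min\big(\rho_{T_0}(x_a)^2,L\big)\le NL.\tag{15}
$$

*Step 2.* Write $\rho_a=\rho_{T_0}(x_a)$ and use the weights $g_a=1/\max(\rho_a^2,L)$. By (15), the right-hand side of (10) is at most $1/16$. Outside a fourth event, we therefore have

$$
|t_a-\rho_a|\le\tfrac14\max(\rho_a,\sqrt L)\quad\text{for all }a.
$$

Every point with $\rho_a>\sqrt L$ thus has $t_a>\frac34\sqrt L$. Every point with $t_a>\frac34\sqrt L$ has $\rho_a>\frac12\sqrt L$, and by (15) there are at most $4N$ such points. So $T_1$ contains all points with $\rho_a>\sqrt L$. Their residuals become zero, and (15) gives

$$
\sum_a\rho_{T_1}(x_a)^2\le NL.\tag{16}
$$

*Step 3.* We follow the adaptive sampling argument of [7], allowing for some underestimated probabilities. Now write $\rho_a=\rho_{T_1}(x_a)$ and $R=(I-P_{T_1})\Phi$. With unit weights, outside a fifth event,

$$
\sum_a(t_a-\rho_a)^2\le\eta^2NL,\qquad\text{and hence}\qquad\sum_at_a^2\le4NL.
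$$

Call $a$ *good* if $t_a>\rho_a/2$. Good indices satisfy $\rho_a^2/p_a\le16NL$. Over the remaining indices, the sum of $\rho_a^2$ is at most $4\eta^2NL$.

Let $n_a$ be the number of times $a$ is drawn. Let $D$ be the diagonal matrix with $D_{aa}=n_a/(Mp_a)$ for good $a$, and $D_{aa}=0$ otherwise. Let $Z_*$ contain the top $\min(k,n)$ orthonormal eigenvectors of $K$, and denote its rows by $z_a$. Define

$$
F=(P_{T_1}\Phi+RD)\,Z_*Z_*^\top.
$$

This operator has rank at most $k$, and its range lies in $\mathcal H_{T_2}$. By orthogonality,

$$
\|\Phi-F\|_F^2=\tau_k+\|R(I-D)Z_*\|_F^2.
$$

Splitting the last term into squared bias and variance, we find

$$
\mathbb E\|R(I-D)Z_*\|_F^2\le4\eta^2NL+\frac1M\sum_{a\text{ good}}\frac{\rho_a^2\|z_a\|^2}{p_a}\le\Big(4\eta^2+\frac{16k}{M}\Big)NL.
$$

Since $NL=O(k^3\Lambda)$, suitable constants in Step 3 make this at most $\gamma\Lambda/1000$. Outside a sixth event, the first inequality in (13) holds.

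*Step 4.* With unit weights, outside a seventh event, (10) gives $\|Y-JP_{T_2}\Phi\|_F\le\gamma\|(I-P_{T_2})\Phi\|_F$. The last norm is at most $\|\Phi-F\|_F$, because the range of $F$ lies in $\mathcal H_{T_2}$. ∎

**Theorem 6.** *Let $\kappa$ be a continuous, positive definite, rotation-invariant kernel on $\mathbb R^d$. Given $A\in\mathbb R^{n\times d}$, $1\le k\le n$ and $\varepsilon\in(0,1]$, one can compute a matrix $Z$ that satisfies (2) with probability at least $0.99$ in time*
$$
O(\operatorname{nnz}(A))+(n+\nu)\operatorname{poly}(k/\varepsilon).
$$
*If $\kappa$ is radial, the time is $O(\operatorname{nnz}(A))+n\operatorname{poly}(k/\varepsilon)$. The constants and the polynomials do not depend on $\kappa$ or $A$.*

*Proof.* Run the algorithm with $\gamma=\varepsilon/100$. Let $Z$ contain the top $k$ right singular vectors of $Y$, completed to $k$ orthonormal columns if necessary. The running time was bounded in Sec. 5.1.

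Fix $\Lambda>\tau_k$ and assume (13). Write $P=P_{T_2}$, $\Pi=I-ZZ^\top$ and $E=\|\Phi-F\|_F$. Since $JF$ has rank at most $k$, we have $\|Y\Pi\|_F\le\|Y-JF\|_F$. Therefore

$$
(1-\gamma)\|P\Phi\Pi\|_F\le\|Y\Pi\|_F+\gamma E\le(1+\gamma)\|P\Phi-F\|_F+2\gamma E.
$$

As $E^2=\|(I-P)\Phi\|_F^2+\|P\Phi-F\|_F^2$, this implies $\|P\Phi\Pi\|_F\le\|P\Phi-F\|_F+8\gamma E$. It follows that

$$
\|\Phi\Pi\|_F^2\le\|(I-P)\Phi\|_F^2+\|P\Phi\Pi\|_F^2\le(1+8\gamma)^2E^2\le(1+\varepsilon)\Lambda.
$$

The algorithm does not depend on $\Lambda$, and this bound holds with probability at least $0.99$ for every $\Lambda>\tau_k$. Letting $\Lambda$ decrease to $\tau_k$ proves (2), including the case $\tau_k=0$. ∎

The matrix $Y$ also provides the spectral guarantee under which kernel ridge regression is analyzed in [2].

**Corollary 1.** *Let $\lambda>0$, $\varepsilon\in(0,1/2]$ and $s\ge\max\{1,\operatorname{tr}K(K+\lambda I)^{-1}\}$. In time $O(\operatorname{nnz}(A))+(n+\nu)\operatorname{poly}(s/\varepsilon)$, one can compute a matrix $Y$ with $\operatorname{poly}(s/\varepsilon)$ rows such that, with probability at least $0.99$,*
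$$
(1-\varepsilon)(K+\lambda I)\preceq Y^\top Y+\lambda I\preceq(1+\varepsilon)(K+\lambda I).
$$
*If $\kappa$ is radial, the term with $\nu$ can be omitted.*

*Proof.* Take $k=\lceil2s/\varepsilon\rceil$, $\gamma=\varepsilon/(2s)$ and $\Lambda=2s\lambda$, and set $\sigma_i=0$ for $i>n$. From $\sum_i\sigma_i/(\sigma_i+\lambda)\le s$ we get $\sigma_{k+1}\le\varepsilon\lambda$ and $\tau_k\le\Lambda$. Assume (13), and write $P=P_{T_2}$.

We pass from the Frobenius norm to the operator norm as in [9]. By Weyl's inequality, the $i$-th squared singular value of $\Phi-F$ is at least $\sigma_{k+i}$. Hence

$$
\|(I-P)\Phi\|^2\le\|\Phi-F\|^2\le\tau_k+\gamma\Lambda-\sum_{i\ge2}\sigma_{k+i}\le2\varepsilon\lambda.
$$

Also, $\|Y-JP\Phi\|_F^2\le3s\gamma^2\lambda\le\varepsilon^2\lambda$. For every $z\in\mathbb R^n$, we thus have

$$
\big|\,\|Yz\|-\|P\Phi z\|\,\big|\le\varepsilon\big(\|P\Phi z\|+\sqrt\lambda\,\|z\|\big),\qquad 0\le z^\top Kz-\|P\Phi z\|^2\le2\varepsilon\lambda\|z\|^2.
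$$

Together these give $|\,\|Yz\|^2-z^\top Kz|\le C\varepsilon\,z^\top(K+\lambda I)z$. Replacing $\varepsilon$ by $\varepsilon/C$ finishes the proof. ∎

### 5.3. Comparison to earlier bounds

Two examples show what is gained. First, take the Gaussian kernel and multiply a fixed data set by a factor $t$. As $t\to0$, the eigenvalue $\sigma_{k+1}$ tends to zero and (1) diverges. As $t\to\infty$, the bounds that depend on the radius [1, 19, 20] diverge. The bound of Theorem 6 is the same for all $t$.

Second, take the polynomial kernel of degree $q$ on sparse data. The leading term is at least $q\operatorname{nnz}(A)$ in [3, 1], and it is $\tilde O(nd)$ in the dense algorithms of [19, 20]. In Theorem 6 it is $O(\operatorname{nnz}(A))$, and $q$ enters only through the cost of a scalar power.

The price is a larger lower-order term than in [13]. For general rotation-invariant kernels, (12) gives the explicit bound $O(\operatorname{nnz}(A)+nk^{12}\varepsilon^{-4}+\nu k^8\varepsilon^{-2})$. We have not optimized the exponents.

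## 6. Conclusion

We have shown that kernel PCA admits a running time of the same form as linear PCA, for every continuous rotation-invariant kernel. The only property of the kernel behind this is its symmetry, which makes the Nyström residual control the effect of sketching the input.

Several questions remain. For kernels that are not radial, we do not know whether the term $\nu\operatorname{poly}(k/\varepsilon)$ can be removed. It is absorbed by $O(\operatorname{nnz}(A))$ unless one row holds a $1/\operatorname{poly}(k/\varepsilon)$ fraction of all nonzero entries. A practical method would also need much smaller exponents and an analysis in finite precision.

## Appendix A. Radial kernels under near-isometries

We show that a near-isometry changes a small radial kernel matrix by a small relative amount, however ill-conditioned the matrix is. We use the following form of Turán's lemma.

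**Theorem 7** (Nazarov [15]). *There is an absolute constant $C_0\ge1$ with the following property. Let $f(u)=\sum_{a=1}^jc_ae^{i\lambda_au}$ with real $\lambda_a$, let $I$ be an interval, and let $E\subset I$ have positive measure. Then*
$$
\sup_I|f|\le\big(C_0|I|/|E|\big)^{j-1}\sup_E|f|.
$$

**Lemma 8.** *Let $\kappa$ be radial, let $z_1,\dots,z_j\in\mathbb R^d$, and suppose $d\ge Cj^2$. Let $S\colon\mathbb R^d\to\mathbb R^d$ be a $\delta$-isometry on the span of these points, with $\delta\le1/2$. Then, for all real $c_1,\dots,c_j$,*
$$
e^{-Cj^2\delta}\Big\|\sum_ac_a\varphi(z_a)\Big\|^2\le\Big\|\sum_ac_a\varphi(Sz_a)\Big\|^2\le e^{Cj^2\delta}\Big\|\sum_ac_a\varphi(z_a)\Big\|^2.
$$

*Proof.* By Bochner's theorem, $\kappa$ is the Fourier transform of a finite rotation-invariant measure. Such a measure is a mixture of uniform measures on spheres, and the claim is preserved under mixtures. The sphere of radius zero is trivial. After rescaling the points, we may therefore assume that the measure is uniform on the unit sphere.

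Identify the span of the points with $\mathbb R^q$, where we may assume $1\le q\le j$. The projection of a uniform unit vector onto a $q$-dimensional subspace has density proportional to $(1-\|\omega\|^2)_+^\beta$, with $\beta=(d-q-2)/2$. Put $f(\omega)=\sum_ac_ae^{i\langle\omega,z_a\rangle}$. For a positive definite $q\times q$ matrix $\Sigma$, define

$$
Q(\Sigma)=\int|f(\Sigma^{1/2}\omega)|^2(1-\|\omega\|^2)_+^\beta\,d\omega=\frac1{\sqrt{\det\Sigma}}\int|f(\omega)|^2(1-\omega^\top\Sigma^{-1}\omega)_+^\beta\,d\omega.
$$

Up to a common factor, the two squared norms in the lemma are $Q(I)$ and $Q(I+H)$. Here $I+H$ represents the form $\|S\cdot\|^2$ on $\mathbb R^q$, so $\|H\|\le\delta$. For any symmetric $H$,

$$
\frac{d}{dt}Q(I+tH)\Big|_{t=0}=-\frac{\operatorname{tr}H}2\,Q(I)+\beta\int|f(\omega)|^2\,\omega^\top H\omega\,(1-\|\omega\|^2)_+^{\beta-1}\,d\omega.\tag{17}
$$

We claim that (17) is at most $Cj^2\|H\|\,Q(I)$ in absolute value. Use polar coordinates $\omega=u\theta/\sqrt\beta$. For a fixed unit vector $\theta$, let $g(u)=|f(u\theta/\sqrt\beta)|^2$. It suffices to show that

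$$
\int_0^{\sqrt\beta}g(u)\,u^{q+1}\Big(1-\frac{u^2}\beta\Big)^{\beta-1}du\le Cj^2W,\quad\text{where}\quad W=\int_0^{\sqrt\beta}g(u)\,u^{q-1}\Big(1-\frac{u^2}\beta\Big)^{\beta}du.\tag{18}
$$

Let $u_0=C_1j$ for a large constant $C_1\ge2$. The assumption on $d$ ensures $\beta\ge2u_0^2$. The part of the left-hand side with $u\le u_0$ is then at most $2u_0^2W$.

For the other part, note that the weight in $W$ is at least $e^{-8}$ on $[1,2]$. Hence $g\le2e^8W$ on a subset of $[1,2]$ of measure at least $1/2$. Theorem 7, applied on $[0,u]$, gives $g(u)\le2e^8(2C_0u)^{2j}W$ for $u\ge2$. The part with $u\ge u_0$ is therefore at most

$$
2e^8W\int_{u_0}^\infty(2C_0)^{2j}u^{4j}e^{-u^2/2}\,du\le W,
$$

provided that $C_1$ is large enough. This proves (18) and the claim.

Finally, let $\Sigma_t=I+tH$ for $t\in[0,1]$. Apply the claim to the points $\Sigma_t^{1/2}z_a$ and the matrix $\Sigma_t^{-1/2}H\Sigma_t^{-1/2}$, whose norm is at most $2\delta$. We get $|\frac d{dt}Q(\Sigma_t)|\le Cj^2\delta\,Q(\Sigma_t)$. The lemma follows from Grönwall's inequality. ∎

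## Appendix B. Theorem 4 for radial kernels

We establish (11) in time $O(\operatorname{nnz}(A))+n\operatorname{poly}(r/\eta)$. Let $\zeta=c\eta$. Choose $\delta$ to be a small constant multiple of $\zeta/r^2$, so that both factors in Lemma 8 lie in $[1-\zeta,1+\zeta]$ for $j\le r+1$. Let $m=\lceil Cr^2/(\delta^2\zeta^4)\rceil$.

If $d\le m$, exact computation of all profiles is within the time bound. Otherwise, draw a CountSketch $S$ with $m$ rows and regard $\mathbb R^m$ as a subspace of $\mathbb R^d$. The dimension condition of Lemma 8 then holds. For each data point $x$, we output $\Psi_{ST}(Sx)$ in coordinates. This uses only the sketched vectors, so it takes the required time.

Let $\mathcal E$ be the event that $S$ is a $\delta$-isometry on $V=\operatorname{span}T$. Let $\mathcal E_x\subset\mathcal E$ be the corresponding event for $V+\mathbb Rx$. By (4), each fails with probability at most $\zeta^4$.

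On $\mathcal E$, Lemma 8 shows that $\varphi(z)\mapsto\varphi(Sz)$, $z\in T$, extends to a well-defined $\zeta$-isometry $J_0$ from $\mathcal H_T$ onto $\mathcal H_{ST}$. Let $J$ be $J_0$ followed by the coordinate isometry. Put

$$
\rho=\rho_T(x),\qquad f=\varphi(x)-P_T\varphi(x),\qquad \tilde f=\varphi(Sx)-J_0P_T\varphi(x).
$$

The squared error for $x$ is

$$
e^2=\|P_{ST}\tilde f\|^2+\big(\|\tilde f-P_{ST}\tilde f\|-\rho\big)^2.
$$

First assume $\mathcal E_x$. By Lemma 8 for $T\cup\{x\}$, the map $J_0$ extends to a $\zeta$-isometry on $\mathcal H_{T\cup\{x\}}$ that sends $f$ to $\tilde f$. A $\zeta$-isometry changes the inner product of two vectors by at most $\zeta$ times the product of their norms. Since $f\perp\mathcal H_T$, we get $\|P_{ST}\tilde f\|\le2\zeta\rho$. Also $|\,\|\tilde f\|-\rho|\le\zeta\rho$. Hence $e^2\le13\zeta^2\rho^2$.

Now assume $\mathcal E\setminus\mathcal E_x$. This is possible only if $x=v+w$ with $v\in V$, $w\perp V$ and $h=\|w\|>0$. Lemma 8 for $T\cup\{v\}\subset V$, followed by Lemma 2, gives

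$$
\|\varphi(Sv)-J_0P_T\varphi(x)\|\le2\|\varphi(v)-P_T\varphi(x)\|\le2\big(\|\varphi(v)-\varphi(x)\|+\rho\big)\le10\rho.
$$

Lemma 2 also gives $\|\varphi(Sx)-\varphi(Sv)\|\le2(1+\|Sw\|/h)\rho$. Therefore

$$
e^2\le\|\tilde f\|^2+\rho^2\le C\Big(1+\frac{\|Sw\|^2}{h^2}\Big)\rho^2.
$$

By (3), $\mathbb E\|Sw\|^4\le Ch^4$. The Cauchy–Schwarz inequality now yields

$$
\mathbb E[\mathbf 1_{\mathcal E\setminus\mathcal E_x}\,e^2]\le C\rho^2\sqrt{1-\Pr[\mathcal E_x]}\le C\zeta^2\rho^2.
$$

Adding the two cases gives $\mathbb E[\mathbf 1_{\mathcal E}\,e^2]\le C\zeta^2\rho^2$. For a sufficiently small constant $c$ in $\zeta=c\eta$, this is (11). ∎
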